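# Transformer Learns Variable Selection with Optimal Sample Complexity in Group-Sparse Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Meng and Cao (2025) showed that gradient descent teaches a one-layer transformer which of $D$ groups of $d$ Gaussian variables determines a binary label. Their theorem requires infinitely many training samples. We prove that the same algorithm succeeds on one finite training set. Once the sample size $n$ exceeds a burn-in, the test error is $O((d+\log(1/\delta))/n)$ with probability $1-\delta$. This rate is minimax optimal, even among learners that are told the relevant group. On class-balanced data with $d\le D$, the burn-in is only polylogarithmic in $D$, and the probability of selecting the right group in two steps is asymptotically $\Phi(\sqrt{2n/(\pi D)})$. We also determine the population loss curve with its leading constant, and show that a two-step warm-up removes the condition on the number of groups.

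## 1 Introduction

Attention lets a transformer (Vaswani et al., 2017) decide which parts of its input to use. Statisticians call this variable selection, and its purpose is to save samples: a learner that discards irrelevant variables should pay only for the relevant ones. Several works prove that gradient descent produces selective attention (Jelassi et al., 2022; Wang et al., 2024; Zhang et al., 2025, 2026). They train the attention layer on a population loss, so the statistical cost of the selection is left open.

The closest work is Zhang et al. (2025), where the input consists of $D$ groups of dimension $d$ and the label is a halfspace of one group. All parameters are trained jointly from zero, with a constant learning rate. Their proof shows that attention locks onto the relevant group in two steps and then barely moves. It relies on exact cancellations that keep three parameter blocks at zero, and a finite sample destroys these cancellations.

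We keep their data, architecture, initialization and learning rate, and replace the population loss by the empirical loss. Our contributions are the following.

1. We prove variable selection, alignment and two-sided loss bounds from finitely many samples, reused at every step (Theorem 3.3). Beyond a burn-in of $\tilde O(D^3+d^2/D)$, accuracy $\epsilon$ costs $O((d+\log(1/\delta))/\epsilon)$ samples. This matches the lower bound up to a constant.
2. We show that the $D^3$ term comes from label imbalance. With equal class sizes the burn-in drops to $\tilde O(d+d^2/D)$, and training succeeds with probability about $\Phi(\sqrt{2n/(\pi D)})\ge 1/2$ or more (Theorem 4.1). Both this probability and the exponent in $D^3$ are sharp for selection in two steps (Proposition 4.2).
3. We weaken the other hypotheses. For the population loss we allow any input scale and $d\le e^{c\sqrt D}$, and obtain exact alignment and the leading constant of the loss (Theorem 3.4). If the first two learning rates may be chosen, the optimal sample complexity holds for every fixed $D\ge2$ as $\epsilon\to0$ (Theorem 4.3).

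**Notation.** Norms are Euclidean or spectral, $[n]=\{1,\dots,n\}$, and $N$ is a standard normal variable with distribution function $\Phi$. Averages and frequencies over the training set are written $\hat{\mathbb E}$ and $\hat{\mathbb P}$. The constants $c,C$, and those hidden in $O,\Theta,\lesssim,\asymp$, depend only on the learning rate $\eta$, the input scale $\sigma$, and the tolerance $\nu$ where it appears. They never depend on the constant $C_0$ below. The notation $\tilde O$ also hides logarithms.

## 2 Additional related works

**Optimization of transformers.** Zhang et al. (2026) treat a class of teacher models that includes group-sparse regression. They use position-only attention and the population squared loss. Finite-sample results exist for other data models. Oymak et al. (2023) and Barnfield et al. (2025) analyze a few gradient steps when the informative tokens carry a mean shift, and Arnaboldi et al. (2025) study one-pass SGD for tied attention. Han and Ghoshdastidar (2026) learn a formal language by training one layer at a time, with fresh data in the last phase. In our problem all tokens have the same marginal law, no parameter is frozen, and the sample is never split.

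**Learning halfspaces.** The optimal sample complexity for Gaussian halfspaces is known (Long, 1995; Balcan and Long, 2013). Our analysis after the second step adapts the split comparator of Wu et al. (2024). Their hard margin is replaced by anti-concentration, in the spirit of Frei et al. (2021). Our generalization bound applies the small-ball idea of Mendelson (2015) in a band around the decision boundary.

## 3 Transformers learn "group sparse" data from finite samples

This section recalls the setting of Zhang et al. (2025) and states our main results.

**Group sparse learning problem.**

**Definition 3.1.** Fix $j^*\in[D]$ and a unit vector $v^*\in\mathbb R^d$. A pair $(X,y)\sim\mathcal D$ has $X=[x_1,\dots,x_D]$ with independent columns $x_j\sim N(0,\sigma^2I_d)$, and $y=\operatorname{sign}\langle v^*,x_{j^*}\rangle$.

**One-layer self-attention transformer.** The positional encodings $p_j=(\sin\frac{\pi jk}{D+1})_{k\in[D]}$ are orthogonal, with squared norm $\kappa=(D+1)/2$. Put $z_j=(x_j,p_j)$ and $Z=[z_1,\dots,z_D]$. The model is
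$$
f(Z,W,v)=\sum_{j,k=1}^D S_{kj}\langle v,z_k\rangle,\qquad S_{kj}=\frac{\exp(z_k^\top Wz_j)}{\sum_{l}\exp(z_l^\top Wz_j)},
$$
with $W\in\mathbb R^{(d+D)\times(d+D)}$ and $v=(v_1,v_2)\in\mathbb R^d\times\mathbb R^D$.

**Loss function and training algorithm.** Let $\ell(a)=\log(1+e^{-a})$. The population loss is $\mathcal L=\mathbb E\,\ell(yf)$, and the test error is $\mathbb P(yf\le0)$. Given samples $(X_i,y_i)_{i\in[n]}$, let $\hat{\mathcal L}=\hat{\mathbb E}\,\ell(yf)$ and run
$$
(v^{(t+1)},W^{(t+1)})=(v^{(t)},W^{(t)})-\eta\nabla\hat{\mathcal L}(v^{(t)},W^{(t)}),\qquad (v^{(0)},W^{(0)})=0 .
$$

**Tight finite-sample bounds.** For $\epsilon,\delta\in(0,1/2)$, choose any $\iota\ge\log\frac{nD}{\epsilon\delta}$ and set
$$
\bar d=d+\iota,\qquad \epsilon_n=\frac{d+\log(1/\delta)}{n},\qquad T=\Big\lceil\frac1{D^2\epsilon^3}\Big\rceil .
$$

**Condition 3.2.** For a sufficiently large constant $C_0$, depending only on $\eta,\sigma$ (and on $\nu$ where it appears),
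$$
D\ge C_0\iota^2,\qquad n\ge C_0\iota^2\,\bar d\,\Big(1+\frac{\bar d}D\Big),\qquad \epsilon\le\frac{\delta}{C_0D^2(D+d)} .
$$

The last inequality only asks that training last long enough.

**Theorem 3.3.** Fix any $\eta,\sigma>0$. Suppose that Condition 3.2 holds, the samples are i.i.d. from $\mathcal D$, and $n\ge C_0\iota^2D^3$. With probability at least $1-\delta$ over the training set, the following hold.

1. *Attention selects the relevant group.* With probability at least $1-e^{-\iota}$ over a new input,
$$S^{(t)}_{j^*j}\ge1-e^{-cD}\qquad\text{for all } j\in[D],\ 2\le t\le T .$$
2. *The classifier is accurate.* The test error at step $T$ is at most $C(\epsilon+\epsilon_n)$, and
$$
\bigg\|\frac{v_1^{(T)}}{\|v_1^{(T)}\|}-v^*\bigg\|+\frac{|\langle v_2^{(T)},p_{j^*}\rangle|}{\|v_1^{(T)}\|}\le C(\epsilon+\epsilon_n).
$$
3. *The population loss has the order of $\epsilon$.* If $n\ge(d+\log(1/\delta))/\epsilon$, then
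$$c\epsilon\le\mathcal L(v^{(T)},W^{(T)})\le C\epsilon .$$

Taking $\epsilon\le\epsilon_n$ gives test error $O(\epsilon_n)$, which cannot be improved. For $d\ge2$ and small $\epsilon,\delta$, learning origin-centered Gaussian halfspaces in $\mathbb R^d$ to error $\epsilon$ with probability $1-\delta$ requires $\Omega((d+\log(1/\delta))/\epsilon)$ samples (Long, 1995; Balcan and Long, 2013). That is our problem with $j^*$ revealed.

The test error is at most $\mathcal L/\log2$, so the sample size in part 3 is optimal as well. When $d\ge\iota^2$, that sample size already implies both burn-in conditions on $n$.

With infinite data, the trajectory can be described more precisely.

**Theorem 3.4.** Fix any $\eta,\sigma>0$ and train on $\mathcal L$. Suppose $D\ge C$ and $d\le e^{c\sqrt D}$. Put $\beta=\eta\sigma^2D^2$ and $c_*=\frac{\pi^2}{12}\sqrt{2/\pi}$. For all $3\le t\le e^{c\sqrt D}$:

1. With probability at least $1-e^{-c\sqrt D}$ over a new input, $S^{(t)}_{j^*j}\ge1-e^{-cD}$ for all $j$.
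2. The vector $v^{(t)}$ is exactly a positive multiple of $(v^*,0)$.
3. The loss satisfies
$$
\mathcal L(v^{(t)},W^{(t)})=\big(1+O(D^{-1/2})\big)\,c_*\Big[(2/\pi)^{3/2}\beta^3+3c_*\beta(t-3)\Big]^{-1/3}.
$$

Population training therefore also needs $\Theta(D^{-2}\epsilon^{-3})$ steps. In Theorem 3.3, a sample of optimal size costs only a constant factor in training time. Appendix A compares both theorems with the original one.

## 4 Balanced samples and warm-up

Call a training set *balanced* if it consists of $n/2$ independent draws from each class-conditional distribution of $\mathcal D$.

**Theorem 4.1.** Fix $\eta,\sigma>0$ and $\nu\in(0,1)$. Suppose that Condition 3.2 holds and the training set is balanced. Then the three conclusions of Theorem 3.3 hold with probability at least
$$
\Phi\Big(\sqrt{\frac{2n}{\pi D}}\Big)-\nu-\delta .
$$
If also $n\ge C_0\iota D$, they hold with probability at least $1-\delta$.

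With $\nu=\delta=1/8$, a run succeeds with probability at least $1/4$, even when $n\ll D$. To reach error $O(\epsilon')$ with probability $1-\delta'$, train on $O(\log(1/\delta'))$ independent sets. Then keep the run with the fewest errors on $O(\log(1/\delta')/\epsilon')$ validation samples; Chernoff's bound justifies this choice. For $d\le D$ the total sample size is
$$
O\big((d/\epsilon'+\iota^2\bar d)\log(1/\delta')\big),
$$
which is polylogarithmic in the number of groups.

The next result shows that the thresholds above describe the selection mechanism correctly. Say that the second step *misses* if, with probability at least $1-\nu$ over a new input, $S^{(2)}_{j^*j}\le e^{-cD}$ for all $j$.

**Proposition 4.2.** Fix $\eta,\sigma>0$ and $\nu\in(0,1)$, and assume Condition 3.2.

1. On a balanced training set, the second step misses with probability at least $1-\Phi(\sqrt{2n/(\pi D)})-\nu-\delta$.
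2. On an i.i.d. training set with $n\le D^3$, it misses with probability at least $1-\nu-\delta$.

**Every number of groups.** Like the theorem of Zhang et al. (2025), the results so far require $D\gtrsim\log^2(1/\epsilon)$. Changing two learning rates removes this requirement.

**Theorem 4.3.** Fix any $D\ge2$, $d\ge1$, $\eta,\sigma>0$ and $\delta\in(0,1/2)$. There is $\eta_0>0$, depending only on $D$ and $\sigma$, such that the following holds for all sufficiently small $\epsilon$. Take $n=\lceil(d+\log(1/\delta))/\epsilon\rceil$ i.i.d. samples, put $\iota=\log\frac{nD}{\epsilon\delta}$, and use the learning rates $\eta_0,\iota^2,\eta,\eta,\dots$. With probability at least $1-\delta$, the three conclusions of Theorem 3.3 hold, with $e^{-cD}$ replaced by $e^{-\iota}$.

## 5 Proof sketch

We state the main lemmas and deduce Theorem 3.3 from them. The lemmas are proved in Appendix B and apply to both sampling schemes. The division into two selection steps and a frozen phase follows Zhang et al. (2025).

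An estimate holds *w.h.p.* if, for every fixed $a$, it fails with probability at most $e^{-a\iota}$ when its constants and $C_0$ are chosen in terms of $a$. This absorbs union bounds over samples and pairs of groups. In the end we take $a=300$.

**The attention scores after two steps.** For sample $i$ define
$$
u_{ik}=y_ix_{ik},\qquad s_i=\sum_ku_{ik},\qquad r_i=\langle v^*,u_{ij^*}\rangle,\qquad \tilde r_i=r_i-\frac{\langle v^*,s_i\rangle}D .
$$
Then $r_i$ has the law of $\sigma|N|$, whose density is at most $1/\sigma$. Let $\psi=-\ell'$. The first step gives $W^{(1)}=0$, $v_1^{(1)}=w:=\frac\eta2\hat{\mathbb E}s$, and $v_2^{(1)}=\frac\eta2(\hat{\mathbb E}y)\sum_jp_j$. The second step therefore weights sample $i$ by
$$
\psi_i=\psi(\langle w,s_i\rangle+y_ib),\qquad b=\tfrac\eta2D\kappa\,\hat{\mathbb E}y .
$$
Put $q=w/\|w\|$, $\rho=\langle q,v^*\rangle$ and $\rho_0=\sqrt{(n+D)/(n+D\bar d)}$. The *gaps* of an input are the numbers $(z_{j^*}-z_k)^\top W^{(2)}z_j$ with $k\ne j^*$.

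**Lemma 5.1.** Under Condition 3.2, w.h.p., all training inputs and an independent test input satisfy
$$
\frac{(z_{j^*}-z_k)^\top W^{(2)}z_j}{\eta\|w\|}
=\frac{\kappa^2}{D-1}\rho\,\hat{\mathbb E}[\psi\tilde r]+\kappa\sigma^2\frac{D-1}{D}\hat{\mathbb E}[\psi y]\,\langle q,x_{j^*}-x_k\rangle+O\Big(\frac{D\rho_0}{\sqrt{C_0}}\Big)
$$
for all $j$ and $k\ne j^*$. Moreover, $|\langle q,x_{j^*}-x_k\rangle|\lesssim\sqrt\iota$, $\|z_j\|^2\lesssim D+d$, and $\|v^{(2)}\|\lesssim D$.

The first term favors position $j^*$ when $\rho>0$. The second ranks the tokens by content, and it vanishes with infinite data. The next two lemmas estimate the coefficients.

**Lemma 5.2.** Let $\theta=\min\{1,|b|/(\|w\|\sqrt D)\}$. Under Condition 3.2, w.h.p., $\hat{\mathbb E}[\psi\tilde r]\asymp1$ and $|\hat{\mathbb E}[\psi y]|\lesssim\theta+\sqrt{\iota/n}$. If $\|w\|\sqrt D\ge1$, then also $|\hat{\mathbb E}[\psi y]|\ge c\theta-C\sqrt{\iota/n}$.

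**Lemma 5.3.** Define $\mu$ by $\rho\|w\|=\frac{\eta\sigma}2\mu\sqrt{1+D/n}$. Then $\mathbb E\mu^2\le1$, and for $0<\vartheta\le1/4$, with absolute constants,
$$
\mathbb P(\mu>0)=\Phi\big(\sqrt{2n/(\pi D)}\big)+O(D^{-1/2}),\qquad \mathbb P(|\mu|\le\vartheta)\lesssim\sqrt\vartheta .
$$
Under Condition 3.2, w.h.p. $|\rho|\gtrsim|\mu|\rho_0$. If also $n\ge C_0\iota D$, then w.h.p. $\mu\ge1/4$.

**Attention stays fixed.** Given $B\ge1$ and $\Gamma$, call an input *good* if $\max_k\|z_k\|\le B$ and all its gaps are at least $\Gamma$. The losses under perfect selection are
$$
\mathcal L_\circ(v)=\mathbb E\,\ell(Dy\langle v,z_{j^*}\rangle),\qquad \hat{\mathcal L}_\circ(v)=\hat{\mathbb E}\,\ell(Dy\langle v,z_{j^*}\rangle).
$$

**Lemma 5.4.** Let $H\ge\max\{C,T,d,D,B,\|v^{(2)}\|\}$ and $\Gamma\ge100\log H$. Suppose a test input is good with probability at least $1-H^{-80}$. Suppose also that all training inputs are good, or that training uses $\mathcal L$ (in which case $\hat{\mathcal L}_\circ=\mathcal L_\circ$). Then for $2\le t\le T$, good inputs satisfy $S^{(t)}_{j^*j}\ge1-e^{-\Gamma/2}$ and $|f-D\langle v^{(t)},z_{j^*}\rangle|\le H^{-30}$. Furthermore,
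$$
\|v^{(t+1)}-v^{(t)}+\eta\nabla\hat{\mathcal L}_\circ(v^{(t)})\|\le H^{-30},\qquad |\mathcal L(v^{(t)},W^{(t)})-\mathcal L_\circ(v^{(t)})|\le H^{-30}.
$$

**Optimization and generalization of the value vector.** The Hessian of $\hat{\mathcal L}_\circ$ at zero has norm at least $D^2\kappa/4$, so a constant learning rate is far above the usual stability threshold. The last iterate can still be controlled.

**Lemma 5.5.** There is an event of probability at least $1-\delta/4$ on which the following holds. If the hypotheses of Lemma 5.4 hold, $\epsilon\le c\delta/(DB)^2$, and $\|v^{(2)}\|\le1/(D\epsilon)\le H$, then
$$
\hat{\mathcal L}_\circ(v^{(T)})\lesssim\epsilon+\epsilon_n,\qquad \|v^{(T)}\|^2\lesssim T(\epsilon+\epsilon_n).
$$

Let $P_\perp=I_d-v^*v^{*\top}$. We write $Dy\langle v,z_{j^*}\rangle=Ar+\langle\omega,\xi\rangle$, where
$$
A=D\langle v_1,v^*\rangle,\qquad \omega=D\big(P_\perp v_1,\ \langle v_2,p_{j^*}\rangle/\sigma\big),\qquad \xi=(P_\perp u_{j^*},\ \sigma y).
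$$

**Lemma 5.6.** Fix $\gamma\in[C\epsilon_n,1]$. With probability at least $1-\delta/4$, every $v$ with $\hat{\mathcal L}_\circ(v)\le c\gamma$ satisfies $A\gamma\ge1+\sigma\|\omega\|$.

*Proof of Theorem 3.3.* By Lemma 5.3, w.h.p. $\mu\ge1/4$, so $\rho\gtrsim\rho_0$ and $\rho\|w\|\gtrsim1$. Also w.h.p. $|b|\lesssim D^2\sqrt{\iota/n}$, which gives
$$
\sqrt\iota\,\theta/\rho\lesssim\iota D^{3/2}/\sqrt n\le C_0^{-1/2}.
$$
Inequality (B.5) gives $\iota/\sqrt n\lesssim\rho_0/\sqrt{C_0}$. By Lemma 5.2, the first term in Lemma 5.1 is at least $cD\rho$ and the other two are $O(D\rho/\sqrt{C_0})$. Hence all gaps are at least $\Gamma=cD$.

Take $B^2=C(D+d)$ and $H=e^{3\iota}$. The estimates used so far fail with joint probability at most $e^{-300\iota}$. By Markov's inequality, with probability at least $1-e^{-60\iota}\ge1-\delta/2$ over the training set, their conditional failure probability is at most $H^{-80}$. In particular, all training inputs are then good. Condition 3.2 supplies the remaining hypotheses of Lemmas 5.4 and 5.5. Part 1 follows from Lemma 5.4.

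Let $\gamma=C(\epsilon+\epsilon_n)$ with $C$ large. Since $\epsilon,\epsilon_n\le1/C_0$, we have $\gamma\le1$. Lemmas 5.5 and 5.6 show that $v^{(T)}$ satisfies $A\gamma\ge1+\sigma\|\omega\|$, which gives the alignment bound.

For a test input, $\xi$ is centered and independent of $r$, and $\mathbb E\langle\omega,\xi\rangle^2=\sigma^2\|\omega\|^2$. Therefore
$$
\mathbb P(yf\le0)\le H^{-80}+\mathbb P(Ar+\langle\omega,\xi\rangle\le1)\le H^{-80}+\frac{1+\sigma\|\omega\|}{\sigma A}\lesssim\gamma .
$$
This proves part 2.

If $\epsilon_n\le\epsilon$, then $1/\gamma\le A\le D\|v^{(T)}\|\lesssim1/\epsilon$, so $A\asymp1/\epsilon$. The bound $\int_0^\infty\ell(a+Y)\,da\lesssim1+Y^2$ gives
$$
\mathcal L_\circ(v^{(T)})\lesssim(1+\sigma^2\|\omega\|^2)/A\le A\gamma^2\lesssim\epsilon .
$$
Jensen's inequality gives $\mathcal L_\circ(v^{(T)})\ge\mathbb E\ell(Ar)\ge\ell(1)\mathbb P(r\le1/A)\gtrsim\epsilon$. Since $|\mathcal L-\mathcal L_\circ|\le H^{-30}$, part 3 follows. ∎

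## 6 Conclusions and limitations

A jointly trained one-layer transformer selects the relevant group from a finite sample, and then classifies at the rate of an optimal learner that knows the group. Label balance decides whether two-step selection needs polynomially or polylogarithmically many samples in $D$.

Several questions remain. Proposition 4.2 concerns only the second step, and later steps might repair a miss. We have not shown that the $d^2/D$ term in the burn-in is necessary. With one constant learning rate we still need $D\gtrsim\log^2(n/\epsilon)$. Finally, the proofs use Gaussian inputs and noiseless labels, and we report no experiments.

## Appendix A Detailed comparison with Zhang et al. (2025)

Their main theorem assumes training on $\mathcal L$, constant $\eta$ and $\sigma\le1/3$, $d\le\operatorname{poly}(D)$, and $D=\omega(\log^2(1/\epsilon))$. It asserts selection with probability $1-e^{-\Theta(\sqrt D)}$, alignment error at most $\epsilon De^{-\Theta(\sqrt D)}$, and loss of order $\min\{\epsilon,D^{-2}\}$.

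Theorem 3.4 covers this whole range, with weaker assumptions, zero alignment error and the leading constant of the loss. Theorems 3.3 and 4.1 remove the assumption of infinite data. Their selection probability matches the original one when $\iota\asymp\sqrt D$. Their loss bound is stated for smaller $\epsilon$, but their test error bound covers larger target errors too.

The iteration count needs a correction. The original theorem states $T^*=\Theta(\max\{D^3,D^{-3}\epsilon^{-3}\})$, whereas Theorem 3.4 gives loss $\asymp(D^6+D^2t)^{-1/3}$. For $\epsilon=D^{-4}$, the loss at $T^*$ is thus of order $D^{-11/3}\gg\epsilon$. The correct count for $\epsilon\le cD^{-2}$ is $\Theta(D^{-2}\epsilon^{-3})$. This agrees with the estimate $\|v^{(t)}\|\asymp(D^3+t/D)^{1/3}$ in their appendix.

Their paper also has a downstream bound $\tilde O((d+D)/n)$ for sub-Gaussian data with a constant margin. That bound starts from an attention matrix pre-trained on infinite data. Our sample sizes include the cost of learning the attention matrix.

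## Appendix B Proofs in Section 5

### B.1 Conditioning on the token sums

Give the test sample the index $0$. Under both sampling schemes, the matrices $U_i=y_iX_i$ are i.i.d. and independent of the labels. Each is an isotropic Gaussian matrix with one coordinate, $r_i$, replaced by its absolute value. Thus $s_i=r_iv^*+g_i$, where $g_i\sim N(0,\sigma^2(DI_d-v^*v^{*\top}))$ is independent of $r_i$.

Let $\mathcal F$ be generated by $(y_i,r_i,s_i)_{0\le i\le n}$. The first iterate and all weights $\psi_i$ are $\mathcal F$-measurable. This is what allows the second step to reuse the data.

Let $\mathcal V$ be spanned by the matrices with equal columns, together with the matrix whose only nonzero column is $v^*$ in position $j^*$. The projection of $U_i$ onto $\mathcal V$ has columns $s_i/D+\tilde r_i\chi_kv^*$, where $\chi_{j^*}=1$ and $\chi_k=-1/(D-1)$ otherwise. Hence
$$
u^\circ_{ik}:=u_{ik}-s_i/D=\tilde r_i\chi_kv^*+\zeta_{ik}.\tag{B.1}
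$$
Here the matrices $\zeta_i$ are isotropic Gaussians on $\mathcal V^\perp$, independent of each other and of $\mathcal F$. This space has $D-2$ dimensions along $v^*$ and $D-1$ along each orthogonal direction. So $\Sigma_i=\frac1D\sum_ku^\circ_{ik}u^{\circ\top}_{ik}$ satisfies
$$
\bar\Sigma_i:=\mathbb E[\Sigma_i\mid\mathcal F]=\sigma^2\frac{D-1}DI_d+\Big(\frac{\tilde r_i^2}{D-1}-\frac{\sigma^2}D\Big)v^*v^{*\top}.\tag{B.2}
$$

Since $n\ge\max\{\bar d,\iota^2\}$, Lemma E.1 and Hoeffding's inequality give, w.h.p. for all $i,k$,
$$
\begin{gathered}
|\tilde r_i|\lesssim\sqrt\iota,\quad \|u_{ik}\|^2\lesssim\bar d,\quad \|s_i\|^2\lesssim D\bar d,\quad \|\Sigma_i\|\lesssim1+\bar d/D,\quad \|\hat{\mathbb E}ss^\top\|\lesssim D,\\
\hat{\mathbb E}\tilde r^4\lesssim1,\qquad \|\hat{\mathbb E}g\|^2\lesssim D\bar d/n,\qquad |\hat{\mathbb E}y|+|\hat{\mathbb E}r-\sigma\sqrt{2/\pi}|\lesssim\sqrt{\iota/n}.
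\end{gathered}\tag{B.3}
$$
For the fourth moment, apply Gaussian concentration to $(\sum_i\tilde r_i^4)^{1/4}$, which is $O(1)$-Lipschitz and has mean $O(n^{1/4})$. By (B.1), any given $\mathcal F$-measurable vector $h$ satisfies, w.h.p.,
$$
|\langle h,u^\circ_{ik}\rangle|\lesssim\sqrt\iota\,\|h\|.\tag{B.4}
$$

We also need the following consequence of Condition 3.2:
$$
\frac{\iota(1+\bar d/D)}{\sqrt n}+\frac{\iota}{\sqrt D}+\frac{\iota\sqrt{\bar d}}D\mathbf 1\{n\le D\bar d\}\lesssim\frac{\rho_0}{\sqrt{C_0}} .\tag{B.5}
$$
If $n>D\bar d$, then $\rho_0^2\ge1/2$, and (B.5) follows from $1+\bar d/D\le2\bar d$. If $n\le D\bar d$, then $\rho_0^2\ge(n+D)/(2D\bar d)$. Using $n\ge\bar d$, we get
$$
n\rho_0^2\ge\tfrac12C_0\iota^2(1+\bar d/D)^2,\qquad D^2\rho_0^2\ge\frac{nD}{2\bar d}\ge\tfrac12C_0\iota^2(D+\bar d),
$$
and (B.5) follows again.

### B.2 Proof of Lemma 5.1

Differentiating the softmax gives
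$$
\nabla_Wf=\sum_{j,k}S_{kj}\Big\langle v,\ z_k-\sum_lS_{lj}z_l\Big\rangle z_kz_j^\top .\tag{B.6}
$$
At the first iterate, $S_{kj}=1/D$ and $\langle v_2^{(1)},p_k\rangle$ does not depend on $k$. For any input we therefore obtain
$$
\frac{z_k^\top W^{(2)}z_j}{\eta\|w\|}=\frac1n\sum_{i=1}^n\psi_i\Big(y_iq^\top\Sigma_ix_k+\frac\kappa D\langle q,u^\circ_{ik}\rangle\Big)\big(\kappa+y_i\langle s_i,x_j\rangle\big).\tag{B.7}
$$

Let the input be sample $m\in\{0,\dots,n\}$. Replacing the key $x_k$ by the centered token $x_k^\circ=y_mu^\circ_{mk}$ does not change the gaps. After this replacement, write (B.7) as $\frac1n\sum_i\psi_iK_iQ_i$, where $K_i$ and $Q_i$ are the two brackets. Put
$$
\bar K_i=y_iq^\top\bar\Sigma_ix_k^\circ+\frac\kappa D\rho\,\tilde r_i\chi_k .
$$
By (B.4), $|\langle q,x_k^\circ\rangle|+|\langle v^*,x_k^\circ\rangle|\lesssim\sqrt\iota$. We split the sum into three parts.

*Fluctuations from the other samples.* Condition on $\mathcal F$ and $\zeta_m$. This fixes the input and every $\psi_iQ_i$. For $i\neq m$, the differences $K_i-\bar K_i$ are independent centered Gaussian polynomials of degree at most two.

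The squared gradient of $q^\top\Sigma_ix$ with respect to $(u^\circ_{il})_l$ is at most $\frac2D(x^\top\Sigma_ix+\|x\|^2q^\top\Sigma_iq)$. Since $\|\bar\Sigma_i\|\lesssim1$, the Poincaré inequality gives $\operatorname{Var}K_i\lesssim1+\bar d/D$. Also $\hat{\mathbb E}Q^2\lesssim D^2+D\bar d$ by (B.3). Hypercontractivity now gives, w.h.p.,
$$
\Big|\frac1n\sum_{i\ne m}\psi_i(K_i-\bar K_i)Q_i\Big|\lesssim\frac{\iota D(1+\bar d/D)}{\sqrt n}.\tag{B.8}
$$

*The input's own term, when $m\ge1$.* By (B.4), $q^\top\Sigma_mq\lesssim\iota$. Cauchy–Schwarz and (B.3) then give $|K_m|+|\bar K_m|\lesssim\sqrt{\iota\bar d(1+\bar d/D)}$. Applying (B.4) with $h=s_m$ gives
$$
|Q_m|\le\kappa+\|s_m\|^2/D+|\langle s_m,u^\circ_{mj}\rangle|\lesssim\sqrt\iota\,(D+\bar d).
$$
Since $n\ge\bar d(1+\bar d/D)$, the term $|K_m-\bar K_m||Q_m|/n$ also obeys the bound in (B.8).

*The conditional mean.* By (B.2), the part $\kappa$ of $Q_i$ contributes
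$$
\kappa\hat{\mathbb E}[\psi\bar K]=\frac{\kappa^2}D\rho\,\hat{\mathbb E}[\psi\tilde r]\chi_k+\kappa\sigma^2\frac{D-1}D\hat{\mathbb E}[\psi y]\langle q,x^\circ_k\rangle+O(\sqrt\iota).\tag{B.9}
$$
The remaining part is a combination, with coefficients $O(\sqrt\iota)$, of three numbers $\langle h,x_j\rangle$. Here $h=\hat{\mathbb E}[\psi\phi s]$ and $\phi\in\{1,\,y\tilde r,\,\tilde r^2\}$. Each $h$ is $\mathcal F$-measurable, and
$$
\|h\|^2\le\hat{\mathbb E}\phi^2\,\|\hat{\mathbb E}ss^\top\|\lesssim D .
$$
So (B.4) gives $|\langle h,x_j\rangle|\lesssim\sqrt{\iota D}+|\langle h,s_m\rangle|/D$. When $n\le D\bar d$, we use the direct bound $|\langle h,s_m\rangle|/D\lesssim\sqrt{\bar d}$.

When $n>D\bar d$, we use a leave-one-out argument. Form $h'$ from $h$ by deleting the summand $i=m$ and replacing $w$ by $w-\frac\eta{2n}s_m$ in the weights. For $m=0$ let $h'=h$. Then $h'$ is independent of $s_m$ and $\|h'\|\lesssim\sqrt D$, so w.h.p. $|\langle h',s_m\rangle|\lesssim D\sqrt\iota$. Since $\psi$ is $\frac14$-Lipschitz,
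$$
|\langle h-h',s_m\rangle|\le\frac{\max_i|\phi_i|}n\Big(\|s_m\|^2+\frac\eta8\hat{\mathbb E}\langle s,s_m\rangle^2\Big)\lesssim\frac{\iota D^2\bar d}n\le\iota D .
$$
In both cases the remaining part is $O(\iota\sqrt D+\sqrt{\iota\bar d}\,\mathbf 1\{n\le D\bar d\})$.

By (B.5), every error above is $O(D\rho_0/\sqrt{C_0})$. Subtracting (B.9) for $k$ from (B.9) for $j^*$ proves the expansion, because $\chi_{j^*}-\chi_k=D/(D-1)$.

The bounds on the tokens follow from (B.3) and (B.4). Finally, $v^{(2)}=\eta\hat{\mathbb E}[(\frac12+\psi)(s,\,y\sum_jp_j)]$ has norm $O(D)$. ∎

### B.3 Proof of Lemma 5.2

Let $\bar g=\hat{\mathbb E}g$, and let $\bar g'$ be an independent copy of it. A Gaussian sample mean is independent of its residuals. Hence the vectors $s_i'=s_i-\bar g+\bar g'$ are i.i.d. with the law of $s_i$, and are independent of $\bar g$ and the labels.

Given $\bar g$, the vector $q$ lies in the fixed space $\operatorname{span}(v^*,\bar g)$, of dimension at most two. Apply Lemma E.2(1) in this space to the $s'_i$ of each class. It follows that, w.h.p., the empirical distribution function of $\langle q,s_i\rangle$ in each class is uniformly within $O(\sqrt{\iota/n})$ of the distribution function $F$ of
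$$
\Delta+\rho r+\sigma\sqrt{D-\rho^2}\,N,\qquad \Delta=\langle q,\bar g-\bar g'\rangle .
$$
Here $\Delta,\rho$ are held fixed and $r,N$ are independent. We have $|\Delta|\lesssim\sqrt{D\bar d/n}\le\sqrt{D/C_0}$. Thus $F(0)\ge0.45$, $F'\lesssim D^{-1/2}$ everywhere, and $F'\gtrsim D^{-1/2}$ on $[-2\sqrt D,2\sqrt D]$.

Consider a class with $yb\le0$. It has at least $n/3$ samples. At least a third of them have $\langle q,s_i\rangle\le0$, and hence $\psi_i\ge1/2$. W.h.p. at most $n/20$ samples have $r_i\le\sigma/20$, an event of probability below $0.04$. Therefore $\hat{\mathbb E}[\psi r]\ge(\frac19-\frac1{20})\frac{\sigma}{40}$. Since $\hat{\mathbb E}|r-\tilde r|\lesssim D^{-1/2}$ and $\hat{\mathbb E}r\lesssim1$, we get $\hat{\mathbb E}[\psi\tilde r]\asymp1$.

If $\Xi$ is a standard logistic variable, then $\psi(a)=\mathbb P(\Xi\ge a)$. Consequently
$$
\hat{\mathbb E}[\psi y]=\frac12\mathbb E_\Xi\Big[F\Big(\frac{\Xi-b}{\|w\|}\Big)-F\Big(\frac{\Xi+b}{\|w\|}\Big)\Big]+O(\sqrt{\iota/n}).
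$$
The integrand has constant sign and size $O(\theta)$. If $\|w\|\sqrt D\ge1$, its size is at least $c\theta$ on $\{|\Xi|\le1\}$. ∎

### B.4 Proof of Lemma 5.3

We can write
$$
\mu=\frac{\sqrt n\,\hat{\mathbb E}r/\sigma+\sqrt{D-1}\,N}{\sqrt{n+D}},
$$
with $N$ independent of the $r_i$. This gives $\mathbb E\mu^2\le1$. With (B.3), it also gives $\mu\ge1/4$ w.h.p. when $n\ge C_0\iota D$.

Next, $\mathbb P(\mu>0)=\mathbb E\,\Phi(\sqrt n\,\hat{\mathbb E}r/(\sigma\sqrt{D-1}))$. The argument of $\Phi$ has mean $\sqrt{2n/(\pi(D-1))}$ and variance at most $1/(D-1)$. The stated formula follows because $\Phi'(a)$ and $a\Phi'(a)$ are bounded.

If $n\le D/\vartheta$, the density of $\mu$ is $O(\vartheta^{-1/2})$. Otherwise $\mu$ has mean at least $1/2$ and variance at most $\vartheta$, and Chebyshev's inequality applies. In both cases $\mathbb P(|\mu|\le\vartheta)\lesssim\sqrt\vartheta$.

Finally, (B.3) gives $\|w\|\lesssim\sqrt{1+D\bar d/n}$, so $|\rho|\gtrsim|\mu|\rho_0$. ∎

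### B.5 Proof of Lemma 5.4

For any input put $M=\max_k\|z_k\|$ and $\lambda=\max_j(1-S_{j^*j})$. We have $f=\langle v,\nabla_vf\rangle$, and with (B.6),
$$
\|\nabla_vf\|\le DM,\qquad \|\nabla_vf-Dz_{j^*}\|\le2DM\lambda,\qquad \|\nabla_Wf\|\le4DM^3\lambda\|v\|.\tag{B.10}
$$
Under both the training and the test distribution, $\mathbb EM^k\lesssim H^k$ for $k\le6$. The first bound in (B.10) gives $\|v^{(t)}\|\lesssim H^3$ for $t\le T$.

We show by induction that $\|W^{(t)}-W^{(2)}\|\le B^{-2}$. When this holds, the gaps of a good input have changed by at most $2$, so
$$
\lambda\le De^{2-\Gamma}\le e^{-\Gamma/2}\le H^{-50}.
$$
Using Cauchy–Schwarz on the other inputs, we get $\mathbb E[M^k\lambda]\lesssim H^{k-40}$ for $k\le3$. Each update of $W$ thus has norm $O(H^{-33})$. The total change is $O(H^{-32})\le B^{-2}$, which closes the induction.

By (B.10), the output differs from $D\langle v,z_{j^*}\rangle$ by at most $2DM\lambda\|v\|$. Since $\ell$ and $\psi$ are 1-Lipschitz, the errors in the loss and in its $v$-gradient are at most
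$$
C\,\mathbb E[DM\lambda+D^2M^2\lambda\|v\|]\lesssim H^{-33}.\qquad∎
$$

### B.6 Proof of Lemma 5.5

Put $\bar v=(v^*,0)/(D\epsilon)$, $R=DB$ and $\Lambda=8/(\sigma\delta)$. By Lemma E.2(2), with probability at least $1-\delta/8$ we have $\hat{\mathbb P}(r\le a)\le\Lambda a$ for all $a>0$. On this event,
$$
\hat{\mathcal L}_\circ(\bar v)=\int_0^\infty\psi(a)\,\hat{\mathbb P}(r\le\epsilon a)\,da\le\Lambda\epsilon .
$$
The variables $\ell(r_i/\epsilon)$ lie in $[0,1]$ and have mean $O(\epsilon)$. So Bernstein's inequality also gives $\hat{\mathcal L}_\circ(\bar v)\lesssim\epsilon+\epsilon_n$ with probability at least $1-\delta/8$. We work on these two events.

*The average loss.* Fix $v$. In this proof $\psi$ is evaluated at the margins $Dy\langle v,z_{j^*}\rangle$, and $G=\hat{\mathbb E}\psi$. For every $a>0$ we have $\hat{\mathbb E}[\psi r]\ge a(G-\Lambda a)$. Taking $a=G/(2\Lambda)$ gives $\hat{\mathbb E}[\psi r]\ge G^2/(4\Lambda)$. The hypothesis on $\epsilon$ then yields
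$$
\eta\|\nabla\hat{\mathcal L}_\circ(v)\|^2\le\eta R^2G^2\le\frac2\epsilon\hat{\mathbb E}[\psi r]=-2\langle\nabla\hat{\mathcal L}_\circ(v),\bar v\rangle .
$$
As in Wu et al. (2024), we use one copy of $\bar v$ to cancel the squared gradient and a second copy for convexity:
$$
\|v-\eta\nabla\hat{\mathcal L}_\circ(v)-2\bar v\|^2\le\|v-2\bar v\|^2-2\eta\big(\hat{\mathcal L}_\circ(v)-\hat{\mathcal L}_\circ(\bar v)\big).
$$
The perturbations in Lemma 5.4 add $O(H^{-27})$ per step. Summing over $t$,
$$
\|v^{(T)}-2\bar v\|^2+2\eta\sum_{t=2}^{T-1}\hat{\mathcal L}_\circ(v^{(t)})\le9\|\bar v\|^2+1+2\eta(T-2)\hat{\mathcal L}_\circ(\bar v).
$$
Since $1\le\|\bar v\|^2\le T\epsilon$, this proves the norm bound. It also gives a time $t_0<T$ with
$$
\hat{\mathcal L}_\circ(v^{(t_0)})\le C\min\{\epsilon/\delta,\ \epsilon+\epsilon_n\}\le\frac1{4\eta R^2}.
$$

*The last iterate.* We use $\ell''\le\psi\le\ell$, which implies $\ell(a+a')\le e^{|a'|}\ell(a)$. Suppose $\eta R^2\hat{\mathcal L}_\circ(v)\le1/2$. An exact gradient step then moves each margin by at most $1/2$. The Hessian along the step has norm at most $e^{1/2}R^2\hat{\mathcal L}_\circ(v)\le1/\eta$, so the step does not increase the loss.

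Each perturbation multiplies the loss by at most $\exp(RH^{-30})$, and the product of these factors is at most $2$. By induction from $t_0$, we get $\hat{\mathcal L}_\circ(v^{(T)})\le2\hat{\mathcal L}_\circ(v^{(t_0)})$. ∎

### B.7 Proof of Lemma 5.6

By Chernoff's bound, with probability at least $1-\delta/8$ each class has at least $cn\gamma$ samples with $r_i\le\gamma$. Condition on the labels and the $r_i$. The vectors $P_\perp u_{ij^*}$ are still i.i.d. Gaussian.

The number $n\gamma$ is a large multiple of $d+\log(1/\delta)$, and $\Phi(-1)>0.15$. So Lemma E.2(1) gives the following with probability at least $1-\delta/8$. For every $\omega'\perp v^*$, at least a tenth of these samples in each class satisfy $\langle\omega',u_{ij^*}\rangle\le-\sigma\|\omega'\|$.

Write $\omega=(\omega',\omega'')$ and choose a class with $y\omega''\le0$. The samples just found in this class have $\langle\omega,\xi_i\rangle\le-\sigma\|\omega\|$. Hence, for a constant $c_1>0$,
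$$
\hat{\mathcal L}_\circ(v)\ge c_1\gamma\,\ell\big(\max\{A,0\}\gamma-\sigma\|\omega\|\big).
$$
If $\hat{\mathcal L}_\circ(v)\le c_1\ell(1)\gamma$, the argument of $\ell$ must be at least $1$. ∎

## Appendix C Proof of Theorem 3.4

**Exact alignment.** Let $O_1=\operatorname{diag}(2v^*v^{*\top}-I_d,I_D)$ and $O_2=\operatorname{diag}(-I_d,I_D)$. The maps
$$
(v,W)\mapsto(O_1v,O_1WO_1),\qquad (v,W)\mapsto(-O_2v,O_2WO_2)
$$
are linear isometries. They preserve $\mathcal L$, because $(O_1Z,y)$ and $(O_2Z,-y)$ have the law of $(Z,y)$. Gradient descent from zero stays in their common fixed space. Thus $v^{(t)}=(\alpha_tv^*,0)$, and the first step gives $\alpha_1=\eta\sigma/\sqrt{2\pi}$.

**The second step.** This calculation recovers the second iterate found by Zhang et al. (2025). Write $s_\parallel=\langle v^*,s\rangle$, $V=v^{*\top}\Sigma v^*$, and
$$
J(\alpha)=\mathbb E[\psi(\alpha s_\parallel)s_\parallel V].
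$$
Take population expectations in (B.7), with $q=v^*$ and $b=0$. The terms linear in $y$ vanish. Use (B.1), (B.2), and the fact that $P_\perp s$ is centered and independent of $(r,s_\parallel)$. The result is
$$
z_k^\top W^{(2)}z_j=\eta\alpha_1\Big(\frac{\kappa^2}D\mathbb E[\psi(\alpha_1s_\parallel)\tilde r]\chi_k+J(\alpha_1)\langle v^*,x_k\rangle\langle v^*,x_j\rangle\Big).\tag{C.1}
$$
We have $\tilde r=\frac1D\sum_{k\ne j^*}(r-\langle v^*,u_k\rangle)$. Since $\psi$ decreases, $\mathbb E[\psi(\alpha s_\parallel)\langle v^*,u_k\rangle]\le0$ for $k\neq j^*$. Also $\mathbb P(s_\parallel\le0\mid r)\ge\Phi(-r/\sigma)$. So for every $D\ge2$ and $\alpha>0$,
$$
\mathbb E[\psi(\alpha s_\parallel)\tilde r]\ge\tfrac14\mathbb E[r\,\Phi(-r/\sigma)]\gtrsim1 .\tag{C.2}
$$
Cauchy–Schwarz gives $|J|\lesssim\sqrt D$. Hence all gaps are at least $\Gamma=cD$ whenever $\max_k|\langle v^*,x_k\rangle|\le cD^{1/4}$. With $B^2=C(D+d)$, an input is therefore good with probability at least $1-e^{-c_2\sqrt D}$ for a constant $c_2>0$.

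Next, $\alpha_2=\alpha_1+\eta\mathbb E[\psi(\alpha_1s_\parallel)s_\parallel]$. The event $s_\parallel>0$ contributes at most $1/\alpha_1$ to this expectation, and $\psi\in[1/2,1]$ on its complement. Thus $\alpha_2=-\Theta(\sqrt D)$. Lemma 5.4 now applies with $H=e^{c_2\sqrt D/80}$ and with $T$ replaced by $\lfloor H\rfloor$. This proves part 1.

**The loss.** Put $a_t=\sigma D\alpha_t$, so that $\mathcal L_\circ(v^{(t)})=\mathbb E\ell(a_t|N|)$. By Lemma 5.4,
$$
a_{t+1}=a_t+\beta\,\mathbb E[|N|\psi(a_t|N|)]+O(H^{-29}).
$$
Since $\int_0^\infty\ell(a)\,da=\int_0^\infty a\psi(a)\,da=\pi^2/12$, a change of variables gives, for $a\ge1$,
$$
\mathbb E\ell(a|N|)=\frac{c_*}a(1+O(a^{-2})),\qquad \mathbb E[|N|\psi(a|N|)]=\frac{c_*}{a^2}(1+O(a^{-2})).
$$
From $a_2=-\Theta(D^{3/2})$ and $\psi(-a)=1-\psi(a)$, we get $a_3=\beta\sqrt{2/\pi}\,(1+O(D^{-1/2}))$. By induction, for $t\ge3$ we have $a_3\le a_t\lesssim H^4$ and
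$$
a_{t+1}^3-a_t^3=3c_*\beta\,(1+O(D^{-4})).
$$
In particular $\alpha_t>0$, which completes part 2. Summing over $t$ and using $|\mathcal L-\mathcal L_\circ|\le H^{-30}$ proves part 3. ∎

## Appendix D Proofs in Section 4

*Proof of Theorem 4.1.* The proof of Theorem 3.3 uses $n\ge C_0\iota^2D^3$ only to bound $\theta$ and to obtain $\mu\ge1/4$. For a balanced sample, $b=0$ and so $\theta=0$. The proof therefore works on the event $\{\mu\ge\vartheta\}$ for any fixed $\vartheta>0$, with constants depending on $\vartheta$.

Choose $\vartheta$ small and then $C_0$ large in terms of $\nu$. By Lemma 5.3, this event has probability at least $\Phi(\sqrt{2n/(\pi D)})-\nu$. It holds w.h.p. if $n\ge C_0\iota D$. ∎

*Proof of Proposition 4.2.* As in Theorem 3.3, outside a set of training samples of probability $\delta$, the w.h.p. estimates hold with probability at least $1-\nu/2$ over the test input.

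For part 1, the event $\{\mu\le-\vartheta\}$ has probability at least $1-\Phi(\sqrt{2n/(\pi D)})-\nu$. On it the first term in Lemma 5.1 again dominates, but it is negative. All gaps are then at most $-cD$.

For part 2, consider the event
$$
\vartheta\le|\mu|\le1/\vartheta,\qquad |\hat{\mathbb E}y|\ge\vartheta/\sqrt n .
$$
By Lemma 5.3 and the central limit theorem, it has probability at least $1-\nu$ for small $\vartheta$ and large $C_0$. On this event $\|w\|\ge|\rho|\|w\|\gtrsim1$. Since $n\le D^3$,
$$
|b|/\sqrt D\gtrsim D^{3/2}/\sqrt n\gtrsim\sqrt{1+D/n}\gtrsim|\rho|\|w\| .
$$
Thus $\theta\gtrsim|\rho|\gtrsim\rho_0$. Lemma 5.2 and (B.5) give $|\hat{\mathbb E}[\psi y]|\gtrsim|\rho|$.

For a test input, the variables $\langle q,x_k\rangle$ are i.i.d. $N(0,\sigma^2)$. So with probability at least $1-\nu/2$, some $k$ satisfies
$$
\operatorname{sign}(\hat{\mathbb E}[\psi y])\,\langle q,x_{j^*}-x_k\rangle\le-\sigma\sqrt{\log D}.
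$$
By Lemma 5.1, the gaps for this $k$ are at most $\eta\|w\||\rho|D(C-c\sqrt{\log D})\le-cD$, for every $j$. ∎

*Proof of Theorem 4.3.* We choose $\eta_0$ to cancel the content term in (C.1). Note that $V=\frac1D\sum_k\langle v^*,u_k\rangle^2-s_\parallel^2/D^2$ and $\mathbb Er^3=2\sigma^2\mathbb Er$. Therefore
$$
2J(0)=\mathbb E[s_\parallel V]=\sigma^2\,\mathbb Er\,\Big(\frac{D+1}D-\frac{3D-1}{D^2}\Big)=\sigma^2\,\mathbb Er\,\frac{(D-1)^2}{D^2}>0 .
$$
As $\alpha\to\infty$, $J(\alpha)\to\mathbb E[s_\parallel V\mathbf 1\{s_\parallel<0\}]<0$. So the continuous function $J$ has a root $\alpha_\circ>0$, which depends only on $D$ and $\sigma$. Take $\eta_0=\sqrt{2\pi}\,\alpha_\circ/\sigma$.

By (C.1) and (C.2), the matrix $W_\circ=-\nabla_W\mathcal L((\alpha_\circ v^*,0),0)$ gives every input the same gap $\Gamma_\circ>0$.

Now let $\epsilon\to0$ with the other parameters fixed. By Chebyshev's inequality, $v^{(1)}=(\alpha_\circ v^*,0)+O_{\mathbb P}(n^{-1/2})$. At $W=0$ and for bounded $v$, the gradient on one sample and its derivative in $v$ are bounded by a polynomial in $\|X\|$. Hence
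$$
W^{(2)}=\iota^2\big(W_\circ+O_{\mathbb P}(n^{-1/2})\big),\qquad \|v^{(2)}\|=O_{\mathbb P}(\iota^2).
$$

Take $H=e^{3\iota}$ and $B^2=C(D+d+\iota)$, so that $\mathbb P(\max_k\|z_k\|>B)\le H^{-80}$. Since $\iota$ is of order $\log(1/\epsilon)$, we have $B^2/\sqrt n\to0$. With probability tending to one, every input with $\max_k\|z_k\|\le B$ therefore has gaps at least $\Gamma_\circ\iota^2/2\ge100\log H$, and this includes all training inputs.

Also $\epsilon B^2\to0$ and $\epsilon\iota^2\to0$. The hypotheses of Lemmas 5.4 and 5.5 thus hold with probability at least $1-\delta/2$ for small $\epsilon$. The rest of the proof of Theorem 3.3 applies unchanged. ∎

## Appendix E Technical lemmas

The following results are standard.

**Lemma E.1** (Janson, 1997; Boucheron et al., 2013; Vershynin, 2018). Let $g$ be a standard Gaussian vector.

1. If $F$ is 1-Lipschitz, then $\mathbb P(|F(g)-\mathbb EF(g)|\ge a)\le2e^{-a^2/2}$.
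2. A standard Gaussian $k\times m$ matrix has norm at most $\sqrt k+\sqrt m+a$ with probability at least $1-e^{-a^2/2}$.
3. (Poincaré inequality.) For smooth $F$, $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$.
4. (Hypercontractivity.) A polynomial $Y$ of degree at most two in $g$ satisfies $\|Y\|_{L^p}\le(p-1)\|Y\|_{L^2}$ for $p\ge2$. Hence $\mathbb P(|Y|>ep\|Y\|_{L^2})\le e^{-p}$.

**Lemma E.2.** Consider $m$ i.i.d. samples.

1. (VC inequality; Vershynin, 2018, Section 8.3, with bounded differences.) For samples in $\mathbb R^k$, with probability at least $1-\delta$, the frequency of every halfspace is within $C\sqrt{(k+\log(1/\delta))/m}$ of its probability.
2. (Daniels, 1945.) Let the samples be real, with continuous distribution function $F$ and empirical distribution function $\hat F$. For $\lambda\ge1$, the event that $\hat F\le\lambda F$ everywhere has probability $1-1/\lambda$.
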